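# OPTIMAL RATES OF NORMAL APPROXIMATION FOR SEMIPARAMETRIC ADDITIVE PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The spline estimator of the linear coefficients in an additive partial linear model is known to be asymptotically normal. We bound the error of this approximation and determine the best accuracy that any estimator can reach. Let the $K$ additive components have Hölder smoothness $p$, and let the additive projection of the linear covariates have smoothness $q\ge0$. Suppose that $s=p+q>1/2$ and $K\le n^\kappa$ with $\kappa<1-1/(2s)$, and put $m=n/K$. We assume moment conditions, a constant error variance, and bounds free of $K$ on the design density, its reciprocal and the summed squared Hölder norms. The minimax amount by which the tails of an estimator exceed those of the normal limit then has exact order
$$n^{-1/2}+m^{-2p/(2p+1)}+\min\big\{(nm^{-2s})^{1/(2s+2)},\ (nm^{-2p})^{1/(2p+1)}\big\}.$$
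This is also the order of the minimax Kolmogorov distance over a range that includes all $q\ge p$. The conditional mean of the linear covariates need not be additive. Under a minimum signal condition, the bound for the spline estimator carries over to the global minimizer of the SCAD criterion.

*Key words and phrases:* Balancing weights, Berry–Esseen bound, cross-fitting, minimax lower bound, regression spline, SCAD.

## 1. Introduction

In an additive partial linear model (APLM), some covariates act on the response linearly and each of the others acts through an unknown univariate function. Interest usually centers on the linear coefficients, and inference about them rests on a normal approximation. Liu, Wang and Liang (2011) justified this approximation for the spline least squares estimator. Their main theorem assumes a fixed number of components of smoothness $p>1.5$, an additive and equally smooth conditional mean for the linear covariates, and $J$ knots with $n^{1/(2p)}\ll J\ll n^{1/3}$. It gives no rate of convergence to the limit.

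The conditions needed for the limit itself are well understood. The series theory of Donald and Newey (1994) requires only $p+q>1/2$, where $q$ is the smoothness of the conditional mean, and Cattaneo, Jansson and Newey (2018) allowed the number of terms to be proportional to $n$. Li (2000), Yu, Mammen and Park (2011), and Cheng, Zhou and Huang (2014) replaced the conditional mean by an additive projection. For fixed $K$, the fastest known remainder in the linear expansion (Newey and Robins (2018)) is
$$n^{1/2}J^{-(p+q)}+J^{-p}+J^{-q}+(J/n)^{1/2}.\tag{1.1}$$
Since (1.1) is never $O(n^{-1/2})$, adding such a remainder to the Berry–Esseen bound, in the manner of Chernozhukov, Newey and Singh (2023), cannot give the parametric rate.

Finer results exist for particular kernel estimators. Robinson (1995) obtained the parametric rate for averaged derivatives, and Nishiyama and Robinson (2000) balanced bias against variance inflation in an Edgeworth expansion. For partially linear models with one nonparametric function, Linton (1995) derived second-order expansions, while Härdle, Liang and Gao (2000) and Hong (2002) gave rates of normal approximation. Golubev and Härdle (2000) found the second-order term of the minimax quadratic risk in a setting where only $p$ matters. We know of no published result for these models that identifies the best rate of normal approximation over all estimators.

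In this paper we find that rate for APLMs, including its dependence on $K$ and with no logarithmic gap, under the conditions summarized in the abstract. We first show that, with constant variance and an additive conditional mean, the last three terms of (1.1) enter the Kolmogorov distance of the spline estimator only through their squares. A cross-fitted estimator keeps this bound without additivity. A weighting estimator needs no smoothness of the projection, and its tails have a better bound when the projection is rough. A lower bound shows that these procedures are together optimal for the excess of tail probabilities. For the Kolmogorov distance the bounds match unless the projection is much rougher than the components. For example, when $K$ is fixed and $p=q>1/4$, the rate $n^{-1/2}$ is attainable if and only if $p\ge1$.

Section 2 describes the procedures and states the theorems. Section 3 works out special cases, and Section 4 discusses what remains open. The assumptions and proofs are in the Appendix.

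## 2. Estimation Procedures and Their Accuracy

We observe $n$ independent copies of $(X,Z,Y)$, where $X\in R^d$, $Z\in[0,1]^K$ and
$$Y=X^{\mathrm T}\beta+g(Z)+\varepsilon,\qquad g(z)=\sum_{k=1}^Kg_k(z_k),\qquad E(\varepsilon\mid X,Z)=0.\tag{2.1}$$
The intercept is part of $g$. The dimension $d$ is fixed, while $K$ may depend on $n$. Let $\Gamma(Z)$ be the $L^2$ projection of $X$ on the additive functions of $Z$, and put
$$\widetilde X=X-\Gamma(Z),\qquad D=E(\widetilde X\widetilde X^{\mathrm T}),\qquad \Sigma=E(\varepsilon^2\widetilde X\widetilde X^{\mathrm T}).$$

Fix a unit vector $a$. The target is $\theta=a^{\mathrm T}\beta$, and the limiting variance is $v=a^{\mathrm T}D^{-1}\Sigma D^{-1}a$. For an estimator $T$, write $S_T=(n/v)^{1/2}(T-\theta)$ and
$$\Delta(T)=\sup_x|P(S_T\le x)-\Phi(x)|,$$
$$\Delta^+(T)=\sup_{x\ge0}\big[\max\{P(S_T>x),P(S_T<-x)\}-\Phi(-x)\big].$$
Then $0\le\Delta^+\le\Delta$. The tail excess $\Delta^+$ is the largest undercoverage of the one-sided confidence bounds $T\pm x(v/n)^{1/2}$. Unlike $\Delta$, it does not penalize an estimator for being more concentrated than the limit.

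Conditions (C1)–(C5) in the Appendix give $g$ smoothness $p>0$ and $\Gamma$ smoothness $q\ge0$, and they bound the design density and some moments. The value $q=0$ means that no smoothness is asked of $\Gamma$. Let $\mathcal P$ be the class of laws that satisfy (C1)–(C5) and have constant $\mathrm{Var}(\varepsilon\mid X,Z)$. With $s=p+q$ and $m=n/K$, define
$$\delta_1=m^{-\frac{2p}{2p+1}},\quad \delta_2=(nm^{-2s})^{\frac1{2s+2}},\quad \delta_3=(nm^{-2p})^{\frac1{2p+1}},\quad \delta_4=m^{-\frac{2q}{2q+1}},$$
$$\delta^*=n^{-1/2}+\delta_1+\min(\delta_2,\delta_3).\tag{2.2}$$
Constants $c,C$ depend only on $p,q,d$, the bound $L$ in the conditions, the spline degree, and fixed constants named in the statement concerned. They do not depend on $n$, $K$, $J$, $a$ or the law. An estimator whose defining problem has no unique solution is set to zero.

### 2.1. Spline approximation

Fix an integer $\varrho\ge\max(p,q)$. Let $\mathcal G_J$ be the space of additive functions whose components are splines of degree $\varrho$ on $J$ equal subintervals of $[0,1]$, and put $N=KJ$. The estimator $\widehat\beta$ of Liu, Wang and Liang (2011) is obtained by minimizing
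$$\frac12\sum_{i=1}^n\{Y_i-X_i^{\mathrm T}b-u(Z_i)\}^2,\qquad b\in R^d,\ u\in\mathcal G_J.\tag{2.3}$$
Write
$$\rho(J)=n^{-1/2}+N/n+J^{-2p}+J^{-2q}+n^{1/2}J^{-s}.$$

**Theorem 1.** *Assume* (C1)–(C5) *with $q>0$, and let $N\le n/\log^2n$. Then*
$$\Delta(a^{\mathrm T}\widehat\beta)\le C\bar\rho(J),\qquad \bar\rho(J)=\rho(J)+\iota_1J^{-q}+\iota_2n^{-1/2}NJ^{-p}.$$
*Here $\iota_1=0$ if $\mathrm{Var}(\varepsilon\mid X,Z)$ is constant, $\iota_2=0$ if $E(X\mid Z)$ is additive, and each is $1$ otherwise.*

### 2.2. Cross-fitting without additivity

The last term of $\bar\rho(J)$ bounds a bias that comes from using the same observations in the fits of $X$ and $Y$. To remove it, we combine the double cross-fitting of Newey and Robins (2018) with repeated refitting. The refitting is a recursive form of the Neumann series correction of Liu, Mukherjee, Newey and Robins (2017).

Split the sample into $2\ell+3$ folds whose sizes differ by at most one. Let $B(z)$ be a basis of $\mathcal G_J$, let $P_F$ denote the average over a fold $F$, and put $\widehat G_F=P_F(BB^{\mathrm T})$. Given folds $F_0,\dots,F_\ell$, the fit of a variable $A$ is $B^{\mathrm T}\widehat\gamma_\ell$, where $\widehat\gamma_0=0$ and
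$$\widehat\gamma_l=\widehat\gamma_{l-1}+\widehat G_{F_0}^{-1}P_{F_l}\{B(A-B^{\mathrm T}\widehat\gamma_{l-1})\},\qquad l=1,\dots,\ell.\tag{2.4}$$
This fit is linear in $A$ and does not depend on the basis. For each fold $F$, divide the other folds into two groups of $\ell+1$, and call the resulting fits $\mathcal S_FA$ and $\mathcal S_F'A$. Let $\check\beta$ be the solution $b$ of
$$\sum_F\sum_{i\in F}\{X_i-\mathcal S_FX(Z_i)\}\big[Y_i-\mathcal S_F'Y(Z_i)-\{X_i-\mathcal S'_FX(Z_i)\}^{\mathrm T}b\big]=0.$$

**Theorem 2.** *Let $q>0$, let $N\le n^{1-\alpha}$ for a fixed $\alpha>0$, and fix $\ell\ge4/\alpha$. Then $\sup_{\mathcal P}\Delta(a^{\mathrm T}\check\beta)\le C\rho(J)$.*

### 2.3. Balancing weights

When $\Gamma$ is rough, we control the bias conditionally on the covariates. Let $\mathcal A(p,1)$ be the additive Hölder ball defined in Section A.1, and put
$$\|w\|_*=\sup_{u\in\mathcal A(p,1)}n^{-1/2}\Big|\sum_iw_iu(Z_i)\Big|,\qquad w\in R^n.$$
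Let $\widehat w$ minimize $\sum_iw_i^2$ subject to the convex constraints
$$\frac1n\sum_iw_iX_i=a,\qquad \|w\|_*+n^{-3/2}\sum_i|w_i|^3\le\Lambda(n^{-1/2}+\delta_3),\tag{2.5}$$
and set $\widetilde\theta=n^{-1}\sum_i\widehat w_iY_i$.

Trading variance against worst-case bias in this way is due to Heckman (1988) and Armstrong, Kolesár and Kwon (2020). Related programs, and their analysis through comparison with oracle weights, appear in Javanmard and Montanari (2014), Hirshberg and Wager (2021), Gu et al. (2026) and Gu (2026). Our contribution is the size of the budget in (2.5) and the resulting rate.

**Theorem 3.** *Suppose that $\delta_3\le n^{-\alpha}$ for a fixed $\alpha>0$, which forces $p>1/2$. If $\Lambda$ is a sufficiently large constant, then for every $q\ge0$,*
$$\sup_{\mathcal P}\Delta^+(\widetilde\theta)\le C(n^{-1/2}+\delta_3).$$

### 2.4. The optimal rate

Our main result is the following. The infima are over all estimators, including randomized ones.

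**Theorem 4.** *Let $p>0$, $q\ge0$ and $s>1/2$, and let $K\le n^\kappa$ for a fixed $0\le\kappa<1-1/(2s)$. Then, for all large $n$,*
$$c\,\delta^*\le\inf_T\sup_{\mathcal P}\Delta^+(T)\le C\delta^*,\qquad c\,\delta^*\le\inf_T\sup_{\mathcal P}\Delta(T)\le C(\delta^*+\delta_4).$$
*Moreover, $\delta_4\le\delta^*$ whenever $q\ge p$ or $\delta_2\le\delta_3$, so that both quantities then have exact order $\delta^*$. The lower bounds remain valid on the subclass in which $Z$ is uniform and $E(X\mid Z)$ is additive.*

When $q>0$, the second upper bound is attained by $\check\beta$ with $J=\lceil m(\delta^*+\delta_4)\rceil$. If $E(X\mid Z)$ is additive, the spline estimator with this $J$ attains it as well.

### 2.5. SCAD-penalty variable selection

Add $n\sum_jp_\lambda(|b_j|)$ to (2.3), where $p_\lambda$ is the SCAD penalty of Fan and Li (2001). This function is continuous and nondecreasing, equals $\lambda x$ on $[0,\lambda]$, and equals $2.35\lambda^2$ on $[3.7\lambda,\infty)$. The oracle estimator minimizes (2.3) with the zero coefficients of $\beta$ held at zero.

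Liu, Wang and Liang (2011) proved an oracle limit for some local minimizer. As Kim, Choi and Oh (2008) did for linear models, we treat the global minimizer, and we obtain a rate.

**Theorem 5.** *Under the conditions of Theorem 1, let $\lambda\ge n^{-1/4}$ and suppose that every nonzero $|\beta_j|$ is at least $C_0\lambda$, with $C_0$ a sufficiently large constant. With probability at least $1-C\bar\rho(J)$, the linear part of every global minimizer equals the oracle estimator and has the same support as $\beta$. For $a$ supported on the nonzero coefficients, its Kolmogorov distance from the normal law with the oracle variance is therefore at most $C\bar\rho(J)$.*

## 3. Special Cases

*The original setting.* Let $K$ be fixed and $p=q\ge1$. Theorem 1 gives $\Delta(a^{\mathrm T}\widehat\beta)\le Cn^{-1/2}$ for all $n^{1/(2p)}\le J\le n^{1/2}$, even with heteroscedastic errors and a nonadditive conditional mean. This covers every smoothness level and knot number allowed by Liu, Wang and Liang (2011). For $1/4<p=q<1$, the minimax Kolmogorov distance over $\mathcal P$ has the larger order $n^{-(4p-1)/(4p+2)}$.

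*Unequal smoothness.* For fixed $K$ and $s>1/2$, we have $\delta^*\asymp n^{-\min(1/2,\gamma)}$, with $\gamma$ given in Table 1.

Table 1. The exponent $\gamma$ for fixed $K$.

| Range of $q$ | $\gamma$ | Attained in |
|---|---|---|
| $q\le(2p-1)/4$ | $(2p-1)/(2p+1)$ | Theorem 3 |
| $(2p-1)/4\le q\le2p+1/2$ | $(2s-1)/(2s+2)$ | Theorem 2 |
| $q\ge2p+1/2$ | $2p/(2p+1)$ | Theorem 2 |

Thus a tail excess of order $n^{-1/2}$ is attainable over $\mathcal P$ if and only if either $p\ge3/2$, or $p\ge1/2$ and $p+q\ge2$.

*Many components.* Let $p=q>1/4$ and $K\asymp n^\kappa$. The minimax Kolmogorov distance tends to zero for all $\kappa<1-1/(4p)$. Within that range, it has order $n^{-1/2}$ exactly when $\kappa\le1/2-1/(2p)$.

## 4. Discussion

We have replaced the limit theorem for APLMs by finite-sample bounds and shown that their order cannot be improved for the tail excess. The price is a third moment for the errors and sixth moments for the residual covariates.

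Several questions remain. The minimax Kolmogorov distance is not determined when $\delta_4\gg\delta^*$, which for fixed $K$ means $q<\min\{1/2,(2p-1)/4\}$. For heteroscedastic errors, the upper bound of Theorem 1 need not be sharp. The optimal procedures use $p$ and $q$, and we standardize by $v$ rather than by an estimate of it. Finally, density bounds free of $K$ limit the dependence among the $Z_k$ when $K$ is large.

## Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_k=(E\|A\|^k)^{1/k}$. Boldface $\mathbf A$ is the vector or matrix whose rows are the $n$ sample values of $A$. In the upper bounds we may take $n$ large, since $\Delta\le1$.

### A.1. Assumptions

Write $p=j+\nu$ with $j\ge0$ an integer and $0<\nu\le1$. Let $\|u\|_{(p)}$ be the sum of the supremum norms of $u,\dots,u^{(j)}$ on $[0,1]$ and the $\nu$-Hölder constant of $u^{(j)}$. Define
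$$\mathcal A(p,L)=\Big\{\sum_{k=1}^Ku_k(z_k):\ \sum_k\|u_k\|_{(p)}^2\le L^2\Big\}.$$
Fix $L\ge3$.

(C1) $g\in\mathcal A(p,L)$.

(C2) $Z$ has a density $f$ with $1/L\le f\le L$ on $[0,1]^K$.

(C3) $EX_j^4\le L^4$ and $E(\widetilde X_j^6\mid Z)\le L^6$ for all $j$, and $\lambda_{\min}(D)\ge1/L$.

(C4) $\sigma^2(X,Z)=E(\varepsilon^2\mid X,Z)\ge L^{-2}$ and $E(|\varepsilon|^3\mid X,Z)\le L^3$.

(C5) If $q>0$, each coordinate of $\Gamma$ lies in $\mathcal A(q,L)$.

If $u=u_0+\sum_ku_k(z_k)$ with $u_0$ constant and $\int u_k=0$, then (C2) gives
$$L^{-1}\|u\|_2^2\le u_0^2+\sum_k\int u_k^2\le L\|u\|_2^2.\tag{A.1}$$
In particular, the additive space is closed and $\Gamma$ is well defined. The conditions also bound $v$ away from zero and infinity.

### A.2. Technical lemmas

We use the Berry–Esseen theorem for independent summands and the one-term Edgeworth expansion (Feller (1971, Chapter XVI)), together with three published facts.

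* A function $u$ on $[0,1]$ is within $C\|u\|_{(p)}J^{-p}$ of a spline in supremum norm (de Boor (2001, p.149)).
* The $L^2$ projection on univariate splines with equally spaced knots, under a density between $1/L$ and $L$, is bounded in supremum norm uniformly in $J$ (Huang (2003, Theorem A.1)).
* Let $G$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, with $EG=I$. Then, by Tropp (2012, Theorem 1.1),
$$P(\|G-I\|>x)\le2k\exp\{-\min(x,x^2)/(3R)\}.\tag{A.2}$$

**Lemma A.1.** *Let $u\in\mathcal A(p,L)$. There are $u_J\in\mathcal G_J$ with $\|u-u_J\|_2\le CJ^{-p}$ that converge uniformly to $u$ as $J\to\infty$. The residual $r$ of the $L^2$ projection of $u$ on $\mathcal G_J$ satisfies $\|r\|_4\le CJ^{-p}$. The same holds with $q>0$ in place of $p$.*

**Proof.** Approximate each component by a spline, and adjust the constant so that the error $w_k$ integrates to zero. Then $\sum_k\|w_k\|_\infty^2\le CJ^{-2p}$, and (A.1) gives the first claim.

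Write $r=r_0+\sum_kr_k$ as in (A.1), so that $r_0^2+\sum_k\int r_k^2\le CJ^{-2p}$. Each $w_k-r_k$ is a spline. Since $r$ is orthogonal to the splines in $Z_k$, this spline is the univariate projection of $w_k+E(r-r_k\mid Z_k)$.

The function $r-r_k$ does not involve $z_k$, and conditional densities are at most $L^2$. Hence $|E(r-r_k\mid Z_k)|\le L^2\int|r-r_k|\le CJ^{-p}$. Boundedness of the projection gives $\|r_k\|_\infty\le CJ^{-p}$. Therefore
$$\int\Big(\sum_kr_k\Big)^4\le3\Big(\sum_k\int r_k^2\Big)^2+\sum_k\int r_k^4\le CJ^{-4p}.\qquad\square$$

From now on $B$ is an $L^2$-orthonormal basis of $\mathcal G_J$, whose dimension is at most $CN$. Let $\widehat G=n^{-1}\sum_iB_iB_i^{\mathrm T}$ and $\Omega_J=\{\|\widehat G-I\|\le1/2\}$. Let $\Pi$ be the orthogonal projection of $R^n$ on $\{\mathbf u:u\in\mathcal G_J\}$, and put $M=I-\Pi$.

**Lemma A.2.** (i) *$\sup_z\|B(z)\|^2\le CN$. Hence* (A.2) *applies to $\widehat G$ with $R=CN/n$.*

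(ii) *For a random variable $A$ and a symmetric matrix $H$,*
$$\|B^{\mathrm T}HB\|_2\le CN^{1/2}\|H\|_F,\qquad \|E(ABB^{\mathrm T})\|_F\le CN^{1/2}\|A\|_2.$$

(iii) *If $E(AB)=0$, then $E(1_{\Omega_J}\|\Pi\mathbf A\|^2)\le CN\|A\|_2^2$. If also $\|A\|_4\le L$ and $N\le n$, then $P(\Omega_J,\ \|\Pi\mathbf A\|^2>CN)\le C/N$ for a suitable $C$.*

**Proof.** A spline satisfies $\|u_k\|_\infty^2\le CJ\int u_k^2$. By the Cauchy–Schwarz inequality and (A.1), $\|u\|_\infty^2\le CN\|u\|_2^2$ on $\mathcal G_J$, which is (i).

Next, $E(B^{\mathrm T}HB)^2\le CN\,E\|HB\|^2=CN\|H\|_F^2$. The second part of (ii) follows by duality.

For (iii), we have $\|\Pi\mathbf A\|^2\le2Q$ on $\Omega_J$, where $Q=n^{-1}\|\sum_iA_iB_i\|^2$ has mean at most $CN\|A\|_2^2$. The diagonal and off-diagonal parts of $Q$ are uncorrelated, so
$$\mathrm{Var}\,Q\le n^{-1}E(A^4\|B\|^4)+2\|E(A^2BB^{\mathrm T})\|_F^2\le CN.$$
Chebyshev's inequality completes the proof. $\square$

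**Lemma A.3.** *Let the $n\times d$ matrix $\mathbf W$, the event $\Omega$ and the vectors $b_1,b_2$ be functions of the covariates. Suppose that $Eb_1=0$ and that $n^{-1/2}\mathbf W^{\mathrm T}\mathbf g=b_1+b_2$ on $\Omega$. Put $\widehat D=n^{-1}\mathbf W^{\mathrm T}\mathbf X$, $\widehat\Sigma=n^{-1}\sum_i\sigma_i^2W_iW_i^{\mathrm T}$, and*
$$\xi=\|b_2\|+\|\widehat D-D\|+\|\widehat\Sigma-\Sigma\|+n^{-3/2}\sum_i\|W_i\|^3.$$
*If $P(\Omega^c)+E\|b_1\|^2+E\{1_\Omega\min(1,\xi)\}\le\delta$, then $T=a^{\mathrm T}(\mathbf W^{\mathrm T}\mathbf X)^{-1}\mathbf W^{\mathrm T}\mathbf Y$ satisfies $\Delta(T)\le C\delta$.*

**Proof.** Let $\mathcal E=\Omega\cap\{\xi\le\eta\}$ for a small constant $\eta$, so that $P(\mathcal E^c)\le C\delta$. On $\mathcal E$ we have $\|\widehat D^{-1}-D^{-1}\|\le C\xi$ and
$$n^{1/2}(T-\theta)=a^{\mathrm T}\widehat D^{-1}(n^{-1/2}\mathbf W^{\mathrm T}\boldsymbol\varepsilon+b_1+b_2).$$
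Its variance $\widehat v$ given the covariates satisfies $|\widehat v/v-1|\le C\xi\le1/2$.

Apply the Berry–Esseen theorem conditionally, and use $\sup_x|\Phi(tx)-\Phi(x)|\le C|\log t|$. On $\mathcal E$, the conditional distribution function of $S_T$ is, uniformly in $x$,
$$\Phi\Big\{\frac{xv^{1/2}-a^{\mathrm T}\widehat D^{-1}(b_1+b_2)}{\widehat v^{1/2}}\Big\}+O(\xi)=\Phi(x-v^{-1/2}a^{\mathrm T}D^{-1}b_1)+O(\xi+\|b_1\|^2).$$
Because $Eb_1=0$ and $\Phi''$ is bounded, the first term on the right has mean $\Phi(x)+O(E\|b_1\|^2)$. Taking expectations proves the lemma. $\square$

**Lemma A.4.** *Let $\chi>0$, and give the hypotheses $N(\pm\chi,1)$ prior probabilities $(1\pm\omega)/2$. The Bayes error is at least $\Phi(-\chi)-\omega^2(1+1/\chi)$.*

**Proof.** Let $U$ follow the equal mixture of the two laws, and put $V=\tanh(\chi U)$. The Bayes error is $(1-E|V+\omega|)/2$, which equals $\Phi(-\chi)$ at $\omega=0$. By symmetry,
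$$E|V+\omega|=E\max(|V|,|\omega|)\le E|V|+|\omega|P(|V|<|\omega|).$$
If $|\omega|\le1/2$, the last probability is at most $2\,\mathrm{artanh}|\omega|/(\chi\sqrt{2\pi})\le|\omega|/\chi$. Otherwise it is at most $2|\omega|$. $\square$

In the next three proofs, $r$ and $t$ are the residuals of the $L^2$ projections of $g$ and $\Gamma$ on $\mathcal G_J$, and $U=\widetilde X+t$. The variables $r$, $U$ and $\widetilde X$ are orthogonal to $\mathcal G_J$, and $\widetilde X$ is orthogonal to $r$ and $t$. If $q>0$, Lemma A.1 gives $\|U\|_4\le C$. Since $E(UU^{\mathrm T})=D+E(tt^{\mathrm T})$, we then have
$$E\|n^{-1}\mathbf U^{\mathrm T}\mathbf U-D\|\le C(n^{-1/2}+J^{-2q}).\tag{A.3}$$
For any $\mathbf W$, we also have
$$\min\Big(1,n^{-3/2}\sum_i\|W_i\|^3\Big)\le Cn^{-3/2}\sum_i\|U_i\|^3+Cn^{-1}\|\mathbf W-\mathbf U\|_F^2.\tag{A.4}$$

### A.3. Proof of Theorem 1

We apply Lemma A.3 with $\mathbf W=M\mathbf X=\mathbf U-\Pi\mathbf U$ and $\Omega=\Omega_J$. By (A.2), $P(\Omega^c)\le C/n$.

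We have $\widehat D=n^{-1}(\mathbf U^{\mathrm T}\mathbf U-\mathbf U^{\mathrm T}\Pi\mathbf U)$. By (A.3), (A.4) and Lemma A.2(iii), the second and fourth terms of $\xi$ contribute $O\{\rho(J)\}$. So does the third if the variance is constant, because then $\widehat\Sigma=\sigma^2\widehat D$.

For a nonconstant variance, let $A=\sigma^2(X,Z)U$ and let $\psi$ be its $L^2$ projection on $\mathcal G_J$. The matrix $n^{-1}\sum_i\sigma_i^2U_iU_i^{\mathrm T}$ is within $C(n^{-1/2}+J^{-q})$ of $\Sigma$ in mean. The term of $\widehat\Sigma$ that is quadratic in $\Pi\mathbf U$ has mean norm $O(N/n)$ on $\Omega$. Up to sign and transposition, the cross terms are
$$n^{-1}\mathbf A^{\mathrm T}\Pi\mathbf U=n^{-1}\boldsymbol\psi^{\mathrm T}\widetilde{\mathbf X}+n^{-1}\boldsymbol\psi^{\mathrm T}\mathbf t+n^{-1}(\mathbf A-\boldsymbol\psi)^{\mathrm T}\Pi\mathbf U.$$
The first is a centered average with second moment $O(1/n)$, by (C3). The second has mean norm $O(J^{-q})$. The third has mean norm $O(N/n)$ on $\Omega$, by Lemma A.2(iii).

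Finally, $\mathbf W^{\mathrm T}\mathbf g=\widetilde{\mathbf X}^{\mathrm T}M\mathbf r+\mathbf t^{\mathrm T}M\mathbf r$, and $E\|\mathbf t^{\mathrm T}M\mathbf r\|\le CnJ^{-s}$.

* If $E(X\mid Z)$ is additive, then $E(\widetilde X\mid Z)=0$, and we take $b_1=n^{-1/2}\widetilde{\mathbf X}^{\mathrm T}M\mathbf r$.
* Otherwise we take $b_1=n^{-1/2}\widetilde{\mathbf X}^{\mathrm T}\mathbf r$. Then $b_2$ contains the further term $-n^{-1/2}\widetilde{\mathbf X}^{\mathrm T}\Pi\mathbf r$, whose mean norm on $\Omega$ is $O(n^{-1/2}NJ^{-p})$ by Lemma A.2(iii).

In both cases $Eb_1=0$ and $E\|b_1\|^2\le CJ^{-2p}$. Lemma A.3 gives the result. $\square$

### A.4. Proof of Theorem 2

Let $\Omega$ be the event that $\|\widehat G_F-I\|\le n^{-\alpha/4}$ for all folds. By (A.2), $P(\Omega^c)\le C/n$. For the analysis, replace $\widehat G_{F_0}$ in (2.4) by $I$ whenever it violates this inequality. This changes nothing on $\Omega$, and fits from disjoint groups of folds remain independent.

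*The fits.* Let $A$ be $g(Z)$ or a coordinate of $X$. Put $\gamma=E(BA)$, $A^\circ=A-B^{\mathrm T}\gamma$ and $e_l=\widehat\gamma_l-\gamma$. Then $\|e_0\|^2\le CK\le Cn$ and $\|A^\circ\|_4\le C$. With $R=I-\widehat G_{F_0}^{-1}$, which has norm at most $2n^{-\alpha/4}$,
$$e_l=Re_{l-1}+\widehat G_{F_0}^{-1}(P_{F_l}-P)\{B(A^\circ-B^{\mathrm T}e_{l-1})\}.$$
The last term is centered given the earlier folds. Hence $H_l=E(e_le_l^{\mathrm T}\mid F_0)$ satisfies
$$H_l\preceq RH_{l-1}R+\frac Cn\widehat G_{F_0}^{-1}P\big[\{(A^\circ)^2+B^{\mathrm T}H_{l-1}B\}BB^{\mathrm T}\big]\widehat G_{F_0}^{-1}.$$
Lemma A.2(ii) gives $\|H_l\|_F\le C(n^{-\alpha/2}+N/n)\|H_{l-1}\|_F+CN^{1/2}/n$. Since $\ell\ge4/\alpha$ and $E(e_\ell\mid F_0)=R^\ell e_0$, we obtain
$$\|Ee_\ell\|\le Cn^{-1/2},\qquad \|E(e_\ell e_\ell^{\mathrm T})\|_F\le CN^{1/2}/n,\qquad E\|e_\ell\|^2\le CN/n.\tag{A.5}$$

*The weights.* We have $\check\beta=(\mathbf W^{\mathrm T}\mathbf X)^{-1}\mathbf W^{\mathrm T}\mathbf Y$, where $\mathbf W$ is the function of the covariates defined by
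$$\mathbf W^{\mathrm T}\mathbf A=\sum_F\sum_{i\in F}\{X_i-\mathcal S_FX(Z_i)\}\{A_i-\mathcal S_F'A(Z_i)\}\quad\text{for all }\mathbf A\in R^n.\tag{A.6}$$
Let $\Theta$ be the sum, over all $F$ and $j$, of $\|P_F(BU_j)\|$ and the norms of the coefficient errors of $\mathcal S_FX_j$ and $\mathcal S'_FX_j$. By (A.5) and Lemma A.2(i), $E\Theta^2\le CN/n$.

Iterating (2.4) gives $\widehat\gamma_\ell=\sum_lR_lP_{F_l}(BA)$, where the $R_l$ do not depend on $A$ and have bounded norm on $\Omega$. Fix $j$, and let $e$ be the coefficient error of $\mathcal S_FX_j$. Through $\mathcal S_F'A$, an observation $i$ in the corresponding fold $F_l$ receives the weight
$$-\frac{|F|}{|F_l|}B_i^{\mathrm T}R_l^{\mathrm T}\{P_F(BU_j)-\widehat G_Fe\}.$$
On $\Omega$, therefore, each column of $\mathbf W-\mathbf U$ agrees on each fold with a spline whose coefficient vector has norm at most $C\Theta$. When $A$ is a coordinate of $X$, both factors in (A.6) differ from the corresponding coordinates of $U$ by splines of the same kind. Thus, on $\Omega$,
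$$\|\mathbf W-\mathbf U\|_F^2+\|\mathbf W^{\mathrm T}\mathbf W-\mathbf U^{\mathrm T}\mathbf U\|+\|\mathbf W^{\mathrm T}\mathbf X-\mathbf U^{\mathrm T}\mathbf U\|\le Cn\Theta^2.$$
By (A.3) and (A.4), the last three terms of $\xi$ contribute $O\{\rho(J)\}$.

*The bias.* Fold $F$ contributes
$$n^{-1/2}\sum_{i\in F}(U_{ij}-B_i^{\mathrm T}e)(r_i-B_i^{\mathrm T}e')$$
to the $j$th coordinate of $b=n^{-1/2}\mathbf W^{\mathrm T}\mathbf g$, where $e'$ is the coefficient error of $\mathcal S_F'g$. The fold $F$, $e$ and $e'$ are independent. Let $H$ and $H'$ be the second moment matrices of $e$ and $e'$.

Given $(e,e')$, the contribution has mean $n^{-1/2}|F|\{E(t_jr)+e^{\mathrm T}e'\}$. By (A.5), this has expectation $O(n^{1/2}J^{-s}+n^{-1/2})$ and variance at most $n\,\mathrm{tr}(HH')\le CN/n$. By Lemmas A.1 and A.2(ii), the expected conditional variance is at most
$$4E\{(U_j^2+B^{\mathrm T}HB)(r^2+B^{\mathrm T}H'B)\}\le C(J^{-2p}+N/n).$$
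The number of folds is fixed, so Lemma A.3 applies with $b_1=b-Eb$ and $b_2=Eb$. $\square$

### A.5. Proof of Theorem 3

Put $\delta=n^{-1/2}+\delta_3$ and $J=\lceil m\delta\rceil$. Since $m\delta\ge1$, we have $n\delta\le N\le2n\delta$. With $\tau=N/n$,
$$N^{1/2}J^{-p}=\tau(\delta_3/\tau)^{p+1/2}\le2\delta.\tag{A.7}$$

Let $D_0=n^{-1}\widetilde{\mathbf X}^{\mathrm T}M\widetilde{\mathbf X}$ and $D_1=n^{-1}\mathbf X^{\mathrm T}M\widetilde{\mathbf X}=n^{-1}\mathbf U^{\mathrm T}M\widetilde{\mathbf X}$, and put $\xi_0=\|D_0-D\|+\|D_1-D\|$. We have $E(U\widetilde X^{\mathrm T})=D$, and (C3) gives $E(\|U\|^2\|\widetilde X\|^2)\le C$ even when $q=0$. Hence Lemma A.2(iii) yields $E(1_{\Omega_J}\xi_0)\le C\delta$. We compare $\widehat w$ with
$$w^\circ=M\widetilde{\mathbf X}D_1^{-1}a,$$
which satisfies the equality in (2.5).

Let $J_l=2^lJ$ and $N_l=2^lN$. The spaces $\mathcal G_{J_l}$ are nested; write $\widehat G_l$ and $\Pi_l$ for their Gram matrices and projections. Let $l^*$ be the largest $l$ with $N_l\le n/\log^2n$. Let $\mathcal E$ be the event on which the following hold:

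1. $\|\widehat G_l-I\|\le1/2$ and $\|\Pi_l\widetilde{\mathbf X}\|_F^2\le CN_l$ for $0\le l\le l^*$;
2. $\|\widehat G_{l^*+k}\|\le1+k2^k$ for all $k\ge1$;
3. $\sum_i(\|\widetilde X_i\|^3+\|X_i\|^2)\le Cn$ and $\xi_0\le1/(2L)$.

By (A.2) and Lemma A.2(iii), the first fails with probability at most $C/N\le Cn^{-1/2}$. By (A.2), the second fails with probability at most $\sum_kC2^kn\exp(-ck\log^2n)$. The Chebyshev and Markov inequalities handle the third. Thus $P(\mathcal E^c)\le C\delta$.

Work on $\mathcal E$. For $u\in\mathcal A(p,1)$, let $u_l$ be the approximation in $\mathcal G_{J_l}$ from Lemma A.1. Since $p>1/2$, for $l\le l^*$ we have
$$\|\mathbf u-\mathbf u_l\|\le\sum_{k>l}\|\mathbf u_k-\mathbf u_{k-1}\|\le Cn^{1/2}\sum_{k>l}\|\widehat G_k\|^{1/2}J_k^{-p}\le Cn^{1/2}J_l^{-p}.$$
Also
$$M\mathbf u=\sum_{l=1}^{l^*}(\Pi_l-\Pi_{l-1})(\mathbf u-\mathbf u_{l-1})+(I-\Pi_{l^*})(\mathbf u-\mathbf u_{l^*}).$$
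Consequently
$$\|w^\circ\|_*\le C\sum_{l=1}^{l^*}N_l^{1/2}J_l^{-p}+Cn^{1/2}J_{l^*}^{-p}\le CN^{1/2}J^{-p}\{1+2^{-l^*(p-1/2)}\log n\}\le C\delta.$$
The last step uses (A.7) and the fact that $2^{l^*}$ exceeds a positive power of $n$. Moreover,
$$n^{-3/2}\sum_i|w_i^\circ|^3\le Cn^{-3/2}\Big(\sum_i\|\widetilde X_i\|^3+\|\Pi\widetilde{\mathbf X}\|_F^3\Big)\le C\delta.$$
So $w^\circ$ is feasible when $\Lambda$ is large.

Let $\widehat v=\sigma^2\|\widehat w\|^2/n$. By optimality,
$$\widehat v\le\sigma^2(D_1^{-1}a)^{\mathrm T}D_0D_1^{-1}a\le v+C\xi_0.$$
The equality in (2.5) gives $n\le\|\widehat w\|\|\mathbf Xa\|$, so $\widehat v\ge c$. The inequality in (2.5) bounds both the conditional bias of $n^{1/2}(\widetilde\theta-\theta)$ and its Lyapunov ratio by $C\delta$. For $x\ge0$, the Berry–Esseen theorem therefore bounds each conditional tail of $S_{\widetilde\theta}$ by
$$\Phi\{-x(v/\widehat v)^{1/2}\}+C\delta\le\Phi(-x)+C(\xi_0+\delta).$$
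Taking expectations completes the proof. $\square$

### A.6. Proof of Theorem 4

*Upper bounds.* The condition on $K$ makes $\delta_1$ and $\delta_2$ at most a negative power of $n$. The same is true of $\delta_4$ when $q>0$.

Put $J_2=m\delta_2$, so that $\delta_2^2=nJ_2^{-2p}J_2^{-2q}$. The inequality $\delta_2\le\delta_3$ is equivalent to $\delta_2\le nJ_2^{-2p}$. It is therefore equivalent to $J_2^{-2q}\le\delta_2$, that is, to $\delta_4\le\delta_2$. It follows that $\delta_4\le\delta^*$ when $\delta_2\le\delta_3$, and that $\delta_2\le\delta^*+\delta_4$ always. If $q\ge p$, then $\delta_4\le\delta_1\le\delta^*$.

For $q>0$, the choice $J=\lceil m(\delta^*+\delta_4)\rceil$ gives $\rho(J)\le C(\delta^*+\delta_4)$, and Theorem 2 yields the bound for $\Delta$. For $q=0$ that bound is trivial. The bound for $\Delta^+$ follows from it when $\delta_2\le\delta_3$, and from Theorem 3 otherwise.

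*Reduction to one covariate.* It suffices to bound $\Delta^+$ from below, and we may take $d=1$. Indeed, a scalar covariate $X$ can be replaced by $aX+X'$, where $X'$ is independent and standard normal on the orthogonal complement of $a$, and $\beta$ can be taken as $\theta a$. Then $X'$ only supplies randomization. Since $L\ge3$, the laws below still satisfy the moment conditions after this change.

Fix $T$ and put $\Delta^*=\sup\Delta^+(T)$ over the subclass in the theorem. By continuity of $\Phi$, both $P(S_T\ge1)$ and $P(S_T\le-1)$ are at most $\Phi(-1)+\Delta^*$.

*Step 1: the term $n^{-1/2}$.* Let $Z$ be uniform, $X$ a random sign and $V$ standard exponential, all independent. Put $Y=\theta XV$ with $1\le\theta\le2$. This law is in the subclass, with $g=\Gamma=0$ and $v=\theta^2$.

Consider testing $\theta=1$ against $\theta_1=1+n^{-1/2}$. The test that rejects when $T\ge\theta_1$ has error probabilities at most $\Phi(-1)+\Delta^*$ and $1/2+\Delta^*$.

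By the Neyman–Pearson lemma, the test that rejects when $n^{-1}\sum_iX_iY_i>\theta_1$ minimizes $k_n$ times the first error plus the second, where $k_n=\exp\{n(\theta_1-1-\log\theta_1)\}\to e^{1/2}$. The Edgeworth expansion
$$P\{n^{1/2}(\bar V-1)\le x\}=\Phi(x)+\frac{(1-x^2)\phi(x)}{3n^{1/2}}+o(n^{-1/2})$$
shows that its errors are $\Phi(-1)+o(n^{-1/2})$ and $1/2+\phi(0)/(3n^{1/2})+o(n^{-1/2})$. Hence $\Delta^*\ge cn^{-1/2}$.

*Step 2: reduction to a loss of information.* We construct priors under which $N$ of the $n$ directions in the sample carry almost no information about $\theta$. Let $Z$ be uniform and
$$X=h(Z)+V,\qquad Y=\theta X+g(Z)+\varepsilon,$$
with $V$ and $\varepsilon$ independent standard normal. For additive $h$, we have $v=1$.

Take a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$, and fix a small $\eta\in(0,1/3)$. The integer $J$ is chosen in Steps 3 and 4, always with $\tau=N/n=J/m$ at most a negative power of $n$. Let $\psi(z)$ be the vector of the $N$ functions
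$$\Big\{\frac{J}{n(1+\eta)}\Big\}^{1/2}\varphi(Jz_k-j+1),\qquad j\le J,\ k\le K.$$
Put $h=\mu\psi^{\mathrm T}\zeta'$ and $g=\nu\psi^{\mathrm T}\zeta$, with random $\zeta,\zeta'\in[-1,1]^N$. The squared Hölder norms of the components of $g$ sum to at most $C\nu^2\tau J^{2p}$, and similarly for $h$. So there is $c_0>0$ such that all these laws lie in the subclass if
$$0\le\mu\le c_0\tau^{-1/2}J^{-q},\qquad 0\le\nu\le c_0\tau^{-1/2}J^{-p}=c_0(\delta_1/\tau)^{p+1/2}.\tag{A.8}$$
Here we take $c_0$ small enough that $\sum_k\|h_k\|_\infty^2\le1$, which gives $Eh^4\le3$.

Let $\Psi$ have rows $\psi(Z_i)^{\mathrm T}$, and put $G=\Psi^{\mathrm T}\Psi$. By (A.2), outside an event of probability $o(1/n)$,
$$I\preceq G^{-1}\preceq(1+3\eta)I.$$
Condition on such values of the $Z_i$. Given $\theta$, the data split into two independent parts. The first is $(\bar x,\bar y)=G^{-1}\Psi^{\mathrm T}(\mathbf X,\mathbf Y)$, with
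$$\bar x=\mu\zeta'+N(0,G^{-1}),\qquad\bar y=\theta\bar x+\nu\zeta+N(0,G^{-1}).$$
The second consists of the coordinates orthogonal to the columns of $\Psi$, namely $X^\perp\sim N(0,I_{n-N})$ and $Y^\perp=\theta X^\perp+N(0,I_{n-N})$.

Suppose that the following holds.

**(I)** For $|\theta|\le n^{-1/2}$, the pair $(\bar x,\bar y)$ can be generated, by a randomization free of $\theta$, from an experiment whose root density is absolutely continuous in $\theta$ and whose Fisher information is at most $N/50$.

Give $\theta=\pm n^{-1/2}$ equal prior probabilities. Let $f_\pm$ be the densities of $(\bar x,\bar y)$, and let $(1\pm\omega)/2$ be the posterior probabilities given this pair. Randomization does not increase the Hellinger distance, so (I) gives
$$E\omega^2=\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int(f_+^{1/2}-f_-^{1/2})^2\le\frac{(2n^{-1/2})^2}{4}\cdot\frac N{50}=\frac\tau{50}.$$

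Given $X^\perp$, the second part reduces to one observation from $N(\pm\chi,1)$, where $\chi^2=\|X^\perp\|^2/n$. The variable $\chi$ is independent of $\omega$, with $E\chi^2=1-\tau$ and $E\chi^{-1}\le2$. The function $x\mapsto\Phi(-x^{1/2})$ is convex and has slope $-\phi(1)/2$ at $1$. By Lemma A.4, every test therefore has average error at least
$$\Phi(-1)+\tau\phi(1)/2-3\tau/50\ge\Phi(-1)+\tau/20.$$
The test based on the sign of $T$ has unconditional average error at most $\Phi(-1)+\Delta^*$. Since $\tau\ge1/n$, conditions (A.8) and (I) imply
$$\Delta^*\ge\tau/40.\tag{A.9}$$

*Step 3: the term $\delta_1$.* Take $\mu=0$, $\nu=32$ and $J=\lfloor c_1m\delta_1\rfloor$. Then $J\to\infty$, and (A.8) holds when $c_1$ is small.

Let the $\zeta_j$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$, whose Fisher information for location is $\pi^2$. The pair $(\bar x,\bar y)$ is obtained by adding noise to $(\bar x,\theta\bar x+\nu\zeta)$. That experiment has information
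$$\pi^2E\|\bar x\|^2/\nu^2\le2\pi^2N/32^2\le N/50.$$
Thus (I) holds, and (A.9) gives $\Delta^*\ge c\delta_1$.

*Step 4: the term $\min(\delta_2,\delta_3)$.* We use correlated signs, as in Robins et al. (2009), but tune the correlation to cancel the leading term of the score for $\theta$. Suppose that
$$\mu,\nu\le\eta,\qquad n^{1/2}\mu\nu\ge2.\tag{A.10}$$
Put $\vartheta=\theta/(\mu\nu)$, so that $|\vartheta|\le1/2$. Let the pairs $(\zeta_j',\zeta_j)\in\{-1,1\}^2$ be independent with probabilities $(1-\vartheta\zeta'_j\zeta_j)/4$.

Consider the experiment that observes
$$e\sim N(0,G^{-1}-I),\qquad x=\mu\zeta'+N(0,I),\qquad y=\theta(x+e)+\nu\zeta+N(0,I),$$
with independent Gaussian terms. Setting $\bar x=x+e$ and adding independent $N(0,G^{-1}-I)$ noise to $y$ reproduces the law of $(\bar x,\bar y)$.

Given $e$, the $N$ coordinates are independent. For one coordinate, write $y'=y-\theta(x+e)$, $t_1=\tanh(\mu x)$ and $t_2=\tanh(\nu y')$. Its density is
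$$\phi(x)\phi(y')\exp\{-(\mu^2+\nu^2)/2\}\cosh(\mu x)\cosh(\nu y')(1-\vartheta t_1t_2),$$
and its score for $\theta$ is
$$(x+e)\Big\{y'-\nu t_2+\frac{\vartheta\nu t_1(1-t_2^2)}{1-\vartheta t_1t_2}\Big\}-\frac{t_1t_2}{\mu\nu(1-\vartheta t_1t_2)}.$$

We have $0\le1-u^{-1}\tanh u\le\min(1,|u|)$ and $|(1-\vartheta t_1t_2)^{-1}-1|\le\mu|x|$. So the last fraction differs from $xy'$ by at most $|xy'|(2\mu|x|+\nu|y'|)$, and the score is bounded in absolute value by
$$|ey'|+2\nu|x+e|+|xy'|(2\mu|x|+\nu|y'|).$$
The variables $x$ and $y'$ have bounded moments of each order. The coordinate $e$ is independent of them and has variance at most $3\eta$. The total information is therefore at most $C\eta N$, and (I) holds when $\eta$ is small.

It remains to satisfy (A.8) and (A.10). Let $\delta_0=\min(\delta_2,\delta_3)$. By Step 3 we may assume that $\delta_0\ge C_1\delta_1$ for any fixed $C_1$. Take
$$J=\lfloor c_2m\delta_0\rfloor,\qquad\nu=c_0\tau^{-1/2}J^{-p},\qquad\mu=\min(\eta,c_0\tau^{-1/2}J^{-q}).$$
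Then (A.8) holds, $c_2\delta_0/2\le\tau\le c_2\delta_0$, and
$$n^{1/2}\mu\nu=c_0\min\{\eta(\delta_3/\tau)^{p+1/2},\ c_0(\delta_2/\tau)^{s+1}\}.$$
This is at least $2$ when $c_2$ is small. With $c_2$ fixed, $\nu=c_0(\delta_1/\tau)^{p+1/2}\le\eta$ when $C_1$ is large. Now (A.9) gives $\Delta^*\ge c\delta_0$. Together with Steps 1 and 3, this proves $\Delta^*\ge c\delta^*$. $\square$

### A.7. Proof of Theorem 5

Use the notation of Section A.3, and let $\mathcal E$ be the event in the proof of Lemma A.3. On $\mathcal E$ the eigenvalues of $\widehat D$ lie in $[1/(2L),C]$. Put $u=n^{-1}\mathbf W^{\mathrm T}(\mathbf g+\boldsymbol\varepsilon)$. After minimizing over the spline and dividing by $n$, the criterion is, up to a constant,
$$Q(b)=\tfrac12(b-\beta)^{\mathrm T}\widehat D(b-\beta)-u^{\mathrm T}(b-\beta)+\sum_jp_\lambda(|b_j|).$$
We have $E(1_{\mathcal E}\|u\|^2)\le C/n$ and $n\lambda^2\ge n^{1/2}$. For a small constant $\eta'$, the event $\mathcal E\cap\{\|u\|\le\eta'\lambda\}$ therefore has probability at least $1-C\bar\rho(J)$. We work on this event.

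A global minimizer $b$ satisfies $Q(b)\le Q(\beta)\le2.35d\lambda^2$, so $\|b-\beta\|\le C\lambda$. The oracle estimator $b^\circ$ satisfies $\|b^\circ-\beta\|\le2L\|u\|$. When $C_0$ is large, both vectors exceed $3.7\lambda$ in absolute value on the support of $\beta$, and their penalties there agree.

The gradient at $b^\circ$ of the quadratic part of $Q$ vanishes on that support. Its other coordinates are at most $C\|u\|\le\lambda/(8L)$ in absolute value. Since $p_\lambda(x)+x^2/(8L)\ge\lambda x/(8L)$ for all $x\ge0$,
$$Q(b)-Q(b^\circ)\ge\frac{\|b-b^\circ\|^2}{4L}+\sum_{j:\beta_j=0}\Big\{p_\lambda(|b_j|)-\frac{\lambda|b_j|}{8L}\Big\}\ge\frac{\|b-b^\circ\|^2}{8L}.$$
Hence $b=b^\circ$. The model that keeps only the covariates with nonzero coefficients also satisfies (C1)–(C5), with $\iota_1$ and $\iota_2$ no larger. Theorem 1 applied to it gives the last assertion. $\square$

## References

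Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* **34**, 277-301.

Cheng, G., Zhou, L. and Huang, J. Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. *Bernoulli* **20**, 141-163.

Chernozhukov, V., Newey, W. K. and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika* **110**, 257-264.

de Boor, C. (2001). *A Practical Guide to Splines.* Springer, New York.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50**, 30-40.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

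Feller, W. (1971). *An Introduction to Probability Theory and Its Applications,* Vol. II, 2nd edition. Wiley, New York.

Golubev, G. and Härdle, W. (2000). Second order minimax estimation in partial linear models. *Math. Methods Statist.* **9**, 160-175.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Härdle, W., Liang, H. and Gao, J. (2000). *Partially Linear Models.* Physica, Heidelberg.

Heckman, N. E. (1988). Minimax estimates in a semiparametric model. *J. Amer. Statist. Assoc.* **83**, 1090-1096.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49**, 3206-3227.

Hong, S.-Y. (2002). Normal approximation rate and bias reduction for data-driven kernel smoothing estimator in a semiparametric regression model. *J. Multivariate Anal.* **80**, 207-233.

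Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31**, 1600-1635.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869-2909.

Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *J. Amer. Statist. Assoc.* **103**, 1665-1673.

Li, Q. (2000). Efficient estimation of additive partially linear models. *Internat. Econom. Rev.* **41**, 1073-1092.

Linton, O. (1995). Second order approximation in the partially linear regression model. *Econometrica* **63**, 1079-1112.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, X., Wang, L. and Liang, H. (2011). Estimation and variable selection for semiparametric additive partial linear models. *Statist. Sinica* **21**, 1225-1248.

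Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nishiyama, Y. and Robinson, P. M. (2000). Edgeworth expansions for semiparametric averaged derivatives. *Econometrica* **68**, 931-979.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**, 1305-1321.

Robinson, P. M. (1995). The normal approximation for semiparametric averaged derivatives. *Econometrica* **63**, 667-680.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Yu, K., Mammen, E. and Park, B. U. (2011). Semi-parametric regression: Efficiency gains from modeling the nonparametric part. *Bernoulli* **17**, 736-748.
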